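# CONVEX MINIMIZATION WITH A LOCAL BUNDLE: CONVERGENCE AND DIVERGENCE OF THE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent methods that combine subgradients taken within distance $\mu_j$ of the current point, and that pass to the next pair $(\mu_j,\epsilon_j)$ when the combination has norm at most $\epsilon_j$. We assume that the objective is convex and Lipschitz and has a minimizer, that $\epsilon_j\to0$, and that $\mu_j$ decreases at least geometrically. It is proved that all runs passing through all stages converge, in every finite dimension, if and only if $\sum_j(\mu_j/\epsilon_j)^p<\infty$ for every $p>2$. The iterates admit a bound independent of the dimension if and only if this sum is finite for $p=2$. Both conditions are necessary already for Goldstein's method with exact directions. In particular, with $\mu_j=\epsilon_j=2^{-j}$ its iterates can tend to infinity in $R^7$.

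**Keywords:** nonsmooth convex optimization, conjugate subgradient method, Goldstein subdifferential, convergence of iterates.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f:R^n\to R$ is convex and Lipschitz with constant $L>0$, and the set $X^*$ of minimizers is nonempty.

Gardašević-Filipović and Djuranović-Miličić [9] proposed an algorithm for convex minimization which mixes trust region steps with conjugate subgradient steps. It has two tolerances. A subgradient is discarded when the iterate has moved a distance $\mu$ from the point where it was computed, and the algorithm stops when a convex combination of the remaining subgradients has norm at most $\epsilon$. Their convergence theorem assumes that the iterates lie in a compact set, and its conclusion concerns one accumulation point.

To reach an exact solution, one continues after each stop with smaller tolerances $\mu_j,\epsilon_j$. We ask how the two tolerances must be related for the iterates to stay bounded and converge.

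Earlier work falls into three groups.

(i) For proximal bundle methods, which control linearization errors instead of distances, the whole sequence converges (see [6], [11]). The same holds for proximal gradient methods (see [4]).

(ii) Methods using subgradients from a ball go back to Wolfe [15] and Goldstein [10]. The known results concern function values and accumulation points (see also [5], [12]), the cost of passing the stopping test (see [14], [16]), or fast convergence under growth conditions (see [7], [13]). The modulus used in [13] corresponds to the balance $\mu=\epsilon$.

(iii) Convex examples with nonconvergent iterates are known for exact line search [3] and for the Frank–Wolfe method [1].

For general convex functions we know of no earlier convergence criterion or counterexample for the iterates of the methods in (ii).

Suppose that $\epsilon_j\to0$ and $\mu_{j+1}\le\theta\mu_j$ with $\theta<1$, and put $\rho_j=\mu_j/\epsilon_j$. We consider a model algorithm which allows both kinds of steps of [9] and contains Goldstein's method. We prove the following.

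- If $\sum\rho_j^p<\infty$ for some $p<2+\frac{2}{n(n+2)}$, then every run in $R^n$ which passes through all stages converges to a minimizer.
- If $n\ge7$ and $\sum\rho_j^p=\infty$ for some $p>2+\frac8{n-6}$, then the iterates of Goldstein's method can tend to infinity in $R^n$. They can also fail to converge on a function with compact level sets.
- A bound on the iterates which is independent of $n$ exists if and only if $\sum\rho_j^2<\infty$.

The first two statements give the exact condition for convergence in all finite dimensions. The examples use all subgradients from the ball and no trust region steps. We do not claim that the particular bundle update of [9] diverges.

The idea is that a step can move away from $X^*$, beyond a summable error, only if the aggregated linearization lies below $\min f$ at the current point. In finite dimension this cannot happen to a significant degree at many scales, because each scale needs a new configuration of subgradients. Conversely, in high dimension there are enough configurations to steer the iterates along a prescribed zigzag.

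Section 2 contains the preliminaries and Section 3 the model algorithm. Convergence is proved in Section 4 and divergence in Section 5.

## 2. THEORETICAL PRELIMINARIES

The norm is Euclidean, $B(x,\mu)$ is a closed ball, $t_+=\max\{t,0\}$, and $f^*=\min f$. The *Goldstein subdifferential* is the compact convex set

$$\partial_\mu f(x)=\operatorname{conv}\bigcup_{z\in B(x,\mu)}\partial f(z).$$

A *cut* at $z$ is an affine function $f(z)+g^T(\cdot-z)$ with $g\in\partial f(z)$. An *aggregate* at $(x,\mu)$ is a convex combination $a=\sum_{i=0}^n\lambda_ia^i$ of $n+1$ cuts at points of $B(x,\mu)$. By Carathéodory's theorem, every element of $\partial_\mu f(x)$ is the gradient of an aggregate.

The *pattern* of this aggregate is $\pi=(\lambda_0,\dots,\lambda_n,g^0,\dots,g^n)$, where $g^i=\nabla a^i$. The distance between two patterns is

$$D(\pi,\pi')=\sum_i|\lambda_i-\lambda_i'|+\frac1L\max_i\|g^i-g'^i\|.$$

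Patterns form a bounded subset of an affine space of dimension $\nu=n(n+2)$. Hence, for $0<c\le1$, a family of patterns with pairwise distances greater than $c/2$ has at most $C_nc^{-\nu}$ members.

**Lemma 2.1.** *Every aggregate $a$ at $(x,\mu)$, and in particular every cut at a point of $B(x,\mu)$, satisfies*

$$a\le f,\qquad a(x)\ge f^*-L\mu,\qquad a(x)\ge f(x)-2L\mu.$$

*Proof.* A cut at $z\in B(x,\mu)$ is a minorant of $f$, and its value at $x$ is at least $f(z)-L\mu$. Use $f(z)\ge f^*$ and $f(z)\ge f(x)-L\mu$, and take convex combinations. □

**Lemma 2.2.** *Let $a$ and $a'$ be aggregates at $(x,\mu)$ and $(x',\mu')$, with patterns $\pi$ and $\pi'$. Then*

$$f^*-a(x)\le L\mu D(\pi,\pi')+L\mu'+\|\nabla a'\|\,\|x-x'\|.$$

*Proof.* If $a^i$ is a cut at $z^i\in B(x,\mu)$, then $a^i(z^i)=f(z^i)\ge a'^i(z^i)$. Therefore

$$a^i(x)\ge a'^i(x)-\mu\|g^i-g'^i\|.$$

By Lemma 2.1 the numbers $a^i(x)$ lie in an interval of length $2L\mu$. Since $\sum_i(\lambda_i-\lambda_i')=0$, it follows that

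$$a(x)\ge\sum_i\lambda'_ia^i(x)-L\mu\sum_i|\lambda_i-\lambda_i'|\ge a'(x)-L\mu D(\pi,\pi').$$

Finally, $a'(x)\ge a'(x')-\|\nabla a'\|\|x-x'\|$ and $a'(x')\ge f^*-L\mu'$. □

## 3. A MODEL ALGORITHM

Throughout the paper the positive sequences $\mu_j,\epsilon_j$ are fixed in advance and satisfy

$$\epsilon_j\to0,\qquad\mu_{j+1}\le\theta\mu_j\quad\text{for some }\theta\in(0,1).\tag{3.1}$$

We write $\rho_j=\mu_j/\epsilon_j$ and $\Delta_k=f(x_k)-f(x_{k+1})$.

**Algorithm**

- **Step 0:** Choose $\beta,\eta\in(0,1]$ and $x_1\in R^n$. Set $k=j=1$.

- **Step 1:** Choose $g_k\in\partial_{\mu_j}f(x_k)$.

- **Step 2:** If $\|g_k\|\le\epsilon_j$, set $x_{k+1}=x_k$, increase $j$ by one and go to Step 5. Otherwise perform either Step 3 or Step 4.

- **Step 3 (trust region step):** Let $\hat f_k$ be a maximum of finitely many cuts, and let $\delta_k$ minimize
$$\Phi_k(\delta)=\hat f_k(x_k+\delta)+\tfrac12\|\delta\|^2.$$
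If $f(x_k)-f(x_k+\delta_k)\ge\beta\,(f(x_k)-\Phi_k(\delta_k))$, set $x_{k+1}=x_k+\delta_k$ and go to Step 5. Otherwise go to Step 4.

- **Step 4 (conjugate subgradient step):** Set $x_{k+1}=x_k-\alpha_kg_k$, where $\alpha_k$ is any number such that
$$0\le\alpha_k\le\max\{1,\mu_j/\|g_k\|\},\qquad\Delta_k\ge\eta\alpha_k\|g_k\|^2.$$

- **Step 5:** Increase $k$ by one and go to Step 1.

The iterations which begin with a given value of $j$ form *stage* $j$. A run is *complete* if every stage ends.

*Remark 1.* The steps of [9] are of this form when $\epsilon_j\le1$ and each subgradient is stored with the point at which it was computed. The trust region constraint there is inactive by the choice of its radius. The acceptance test in their Step 7 implies our decrease condition, with $\eta/2$ in place of $\eta$. Null steps correspond to $\alpha_k=0$.

*Remark 2.* By *Goldstein's method* we mean the case in which $g_k$ is the shortest element of $\partial_{\mu_j}f(x_k)$, Step 3 is not used, and

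$$x_{k+1}=x_k-\mu_jg_k/\|g_k\|\quad\text{whenever }\|g_k\|>\epsilon_j.$$

Every $g\in\partial f(x_{k+1})$ then satisfies $g^Tg_k\ge\|g_k\|^2$. Hence $\Delta_k\ge\alpha_k\|g_k\|^2>\mu_j\epsilon_j$, so the step is allowed and the run is complete. It is determined by $f$ and $x_1$.

## 4. CONVERGENCE PROOF

For each iteration $k$ of stage $j$, fix an aggregate $a_k$ at $(x_k,\mu_j)$ with gradient $g_k$, and put

$$e_k=(f^*-a_k(x_k))_+.$$

We set $\alpha_k=0$ if Step 4 is not performed. The first lemma is a quasi-Fejér estimate of the kind used in [6], [11].

**Lemma 4.1.** *Let $\{\rho_j\}$ be bounded, and put $M=\max\{2/\beta,\ 1/\eta,\ \sup_j\rho_j/\eta\}$. Then for all $k$ and all $x^*\in X^*$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+M\Delta_k+2\alpha_ke_k.\tag{4.1}$$

*Proof.* At Step 4 the squared distance changes by

$$2\alpha_k\big(a_k(x^*)-a_k(x_k)\big)+\alpha_k^2\|g_k\|^2\le2\alpha_ke_k+\alpha_k\Delta_k/\eta,$$

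and $\alpha_k\le\max\{1,\rho_j\}$.

At Step 3 we have $-\delta_k\in\partial\hat f_k(x_k+\delta_k)$, so

$$f^*\ge\hat f_k(x^*)\ge\hat f_k(x_k+\delta_k)+\delta_k^T(x_k-x^*)+\|\delta_k\|^2.$$

For an accepted step the change is therefore

$$2\delta_k^T(x_k-x^*)+\|\delta_k\|^2\le2\big(f^*-\Phi_k(\delta_k)\big)\le2\Delta_k/\beta.\qquad\square$$

**Lemma 4.2.** *Let $K_j$ be the set of iterations of stage $j$ with $\alpha_ke_k>0$. Then $e_k\le L\mu_j$ for $k\in K_j$, and*

$$\sum_{k\in K_j}\alpha_k\|g_k\|^2\le\frac{2L\mu_j}\eta,\qquad\sum_{k\in K_j}\alpha_ke_k\le\frac{2L^2\rho_j^2}\eta.\tag{4.2}$$

*Proof.* For $k\in K_j$, Lemma 2.1 gives $e_k\le L\mu_j$ and $f(x_k)<f^*+2L\mu_j$. The values $f(x_k)$ do not increase, so $\sum_{k\in K_j}\Delta_k\le2L\mu_j$. This gives the first inequality. The second follows from $\|g_k\|>\epsilon_j$. □

**Theorem 4.1.** *If $\sum\rho_j^2<\infty$, then every run satisfies, for all $k$ and $x^*\in X^*$,*

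$$\|x_k-x^*\|^2\le\|x_1-x^*\|^2+ML\|x_1-x^*\|+\frac{4L^2}\eta\sum_j\rho_j^2.$$

*Proof.* Sum (4.1), using (4.2) and $\sum\Delta_k\le L\|x_1-x^*\|$. □

In a fixed dimension, the second bound in (4.2) can be nearly attained at only a few stages. This allows us to pass beyond the exponent 2.

**Theorem 4.2.** *Assume (3.1), and let $\sum\rho_j^p<\infty$ for some $0<p<2+\frac2{n(n+2)}$. Then every complete run for problem (1.1) converges to a point of $X^*$.*

*Proof.* We may assume that $2<p<2+2/\nu$, so that $p<3$. Fix $x^*\in X^*$ and an index $K$, and put

$$R_K=\max\{2,\ \max_{k\le K}\|x_k-x^*\|\}.$$

Below, $C$ denotes constants independent of $K$. We first show that

$$\sum_{k\le K}\alpha_ke_k\le C\log R_K.\tag{4.3}$$

By (4.2), the finitely many stages with $\rho_j>1$ contribute at most $C$. For an integer $l\ge0$ put

$$r=2^{-l},\qquad c=r^{p-2},\qquad S_l=\{j\mid r/2<\rho_j\le r\}.$$

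Call an iteration $k\le K$, with $k\in K_j$ and $j\in S_l$, *exceptional* if

$$e_k>cL\mu_j\quad\text{and}\quad\|g_k\|\le\mu_j/r^2.$$

Consider first the other iterations of a stage $j\in S_l$, and apply the first inequality of (4.2). Those with $e_k\le cL\mu_j$ contribute at most $2L^2c\rho_j^2/\eta$ to the sum in (4.3). Those with $\|g_k\|>\mu_j/r^2$ contribute at most $2L^2r^4/\eta$. Both quantities are at most $2L^2(2\rho_j)^p/\eta$. So all nonexceptional iterations together contribute at most $C$.

Next we count the stages in $S_l$ which contain an exceptional iteration. Let $h$ be the least positive integer such that

$$\theta^h(L+2R_K/r^2)\le cL/2.$$

Then $h\le C(l+\log R_K)$, with $C$ independent of $l$. List these stages in increasing order, keep the first and every $h$-th one after it, and select one exceptional iteration in each kept stage.

Let $k,k'$ be selected in stages $j<j'$, and let $\pi,\pi'$ be the patterns of $a_k,a_{k'}$. Since $\mu_{j'}\le\theta^h\mu_j$, Lemma 2.2 gives

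$$cL\mu_j<e_k\le L\mu_jD(\pi,\pi')+\mu_{j'}(L+2R_K/r^2)\le L\mu_j\big(D(\pi,\pi')+c/2\big).$$

Thus the selected patterns have pairwise distances greater than $c/2$. Consequently at most $C_nhc^{-\nu}$ stages of $S_l$ contain an exceptional iteration. By (4.2), each of them contributes at most $2L^2r^2/\eta$. Summing over $l$ gives at most

$$C\sum_{l\ge0}(l+\log R_K)\,2^{-l(2-\nu(p-2))}\le C\log R_K,$$

because $\nu(p-2)<2$. This proves (4.3).

From (4.1) and (4.3) we get $R_K^2\le C+C\log R_K$. Hence the iterates are bounded, and then $\sum_k\alpha_ke_k<\infty$ by (4.3). The last two terms of (4.1) are therefore summable, so $\|x_k-x^*\|$ converges for every $x^*\in X^*$.

At the last iteration $k$ of stage $j$, Lemma 2.1 gives

$$f(x_k)\le a_k(x_k)+2L\mu_j\le f^*+\epsilon_j\|x_k-x^*\|+2L\mu_j.$$

The run is complete and the values do not increase, so $f(x_k)\to f^*$. Any accumulation point $\bar x$ is thus a minimizer. The sequence $\|x_k-\bar x\|$ converges and has a subsequence tending to zero, so $x_k\to\bar x$. □

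## 5. DIVERGENCE PROOF

We write $x=(y,t,w)\in R^q\times R\times R^{q'}$. We construct a function on which Goldstein's method moves $w$ along a prescribed polygon, up to small errors.

The data are indexed by $i=1,2,\dots$, in a finite or infinite range. They consist of:

- stages $j_1<j_2<\cdots$;
- vectors $u_i\in R^q$ with $\|u_i\|\le1$;
- unit vectors $d_i\in R^{q'}$;
- positive numbers $s_i,\sigma_i,\tau_i$.

Put $m_i=\mu_{j_i}$ and $m_0=\mu_1$, and define

$$N_i(y)=\sup_{l>i}|u_l^Ty|,\qquad c_i=\max_{\|y\|\le1}\big(|u_i^Ty|-N_i(y)\big),$$

where an empty supremum is zero. We require that

$$100m_i\le\tau_i,\qquad7\tau_i^2\le(1-\theta)c_im_i,\qquad10^4m_{i+1}\le\tau_i^2,\tag{5.1}$$

$$2\epsilon_{j_i}\le\sigma_i\le\tau_i.\tag{5.2}$$

Since $c_i\le1$, (5.1) implies $700\tau_i\le c_i$, $\ \tau_{i+1}\le\tau_i/100$ and $m_{i+1}\le10^{-4}m_i$ for $i\ge1$.

A polygon $w_0=0$, $\ w_i=w_{i-1}+\xi_id_i$ is *admissible* if

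$$(s_i-m_i)_+\le\xi_i\le s_i+2m_{i-1}\quad\text{for all }i.$$

For such a polygon put $H_i(w)=\sigma_i\big(s_i+m_i+d_i^T(w_{i-1}-w)\big)$. Our last requirement is that for every admissible polygon there is a point $w^*$ such that, for all $i$,

$$H_i(w)\le\tau_i^2\ \text{ for }w\in\{w^*\}\cup\{w_l\mid l\ge i-1\},\qquad H_i(w_l)\le\tau_{i-1}^2\ \text{ for }l<i-1.\tag{5.3}$$

**Lemma 5.1.** *Assume (3.1) and (5.1)–(5.3). Then there are an admissible polygon and a convex function $f\ge0$, with Lipschitz constant 2 and $f(0,0,w^*)=0$, such that Goldstein's method started at $x_1=(0,\,9\mu_1+4\tau_1,\,0)$ behaves as follows. For each $i$, throughout the stages $j_{i-1}<j\le j_i$ (where $j_0=0$), we have $y=0$, the coordinate $t$ is positive and nonincreasing, and $w$ moves along the segment from $w_{i-1}$ to $w_i$. At the end of stage $j_i$ we have $w=w_i$.*

*Proof.* Call these stages *phase* $i$. A radius $\mu$ used in phase $i$ satisfies $m_i\le\mu\le m_{i-1}$, and also $\mu\le\theta m_l$ for $1\le l<i$.

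Suppose that the earlier phases have been constructed and have ended with $w=w_{i-1}$. Define

$$\begin{aligned}F_i(x)&=N_i(y)+\tau_it-\tau_i^2,\\A_i(x)&=|u_i^Ty|-c_im_i+4\tau_i^2+\sigma_i\big(s_i+d_i^T(w_{i-1}-w)\big)_+,\\f_i&=\max_{l\le i}\max\{F_l,A_l\}.\end{aligned}$$

The piece $A_i$ will be active on two opposite sides of the ball. Its slopes in $y$ then cancel and leave a small slope along $d_i$. The piece $F_i$ will hide all later pieces.

We run phase $i$ on $f_i$, and verify at the end that later pieces do not affect the run. We prove by induction on the iterations that each iterate $x=(y,t,w)$ of the phase, with current radius $\mu$, satisfies

$$y=0,\qquad t\ge7\mu+3\tau_i,\qquad w=w_{i-1}+\xi d_i,\quad0\le\xi\le s_i+2m_{i-1}.\tag{5.4}$$

At the start of the phase we even have $t\ge9\mu+4\tau_i$. For $i=1$ this is the choice of $x_1$, and for $i>1$ it follows from $t\ge3\tau_{i-1}$. Now let $x$ satisfy (5.4).

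*(a) No $A_l$ with $l<i$ is active in $B(x,\mu)$.* The point $w$ lies on the $i$-th side of an admissible polygon extending the part already constructed. So $H_l(w)\le\tau_l^2$ by (5.3). A point $z=(y',t',w')$ of the ball has $\|y'\|\le\theta m_l$, $\ \|w'-w\|\le m_l$ and $t'\ge0$. Hence

$$A_l(z)\le N_l(y')-(1-\theta)c_lm_l+5\tau_l^2\le N_l(y')-2\tau_l^2<F_l(z).$$

*(b) If $t\le10\mu+4\tau_i$, then $A_i$ is active somewhere in $B(x,\mu)$.* Take a unit vector $\hat y$ with $|u_i^T\hat y|-N_i(\hat y)=c_i$. Put $z=(\mu\hat y,t,w)$ and $U=\mu|u_i^T\hat y|\ge c_i\mu$. Then

$$A_i(z)\ge U-c_im_i+4\tau_i^2>0.$$

Since $c_i\ge10\tau_i$ and $10m_i\le\tau_i$,

$$A_i(z)-F_i(z)\ge c_i(\mu-m_i)+5\tau_i^2-\tau_it\ge\tau_i\big(10(\mu-m_i)+5\tau_i-t\big)\ge0.$$

For $l<i$ we have $t\le10m_{i-1}+4\tau_i\le\tau_l/2$, so $F_l(z)\le\mu N_l(\hat y)-\tau_l^2/2$. If $l=i-1$, this bound equals $U-\tau_{i-1}^2/2\le U-m_i\le A_i(z)$. If $l<i-1$, it is at most $m_{l+1}-\tau_l^2/2<0$. Together with (a), this shows that $f_i(z)=A_i(z)$.

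*(c) The possible steps.* The function $f_i$ is even in $y$, and $x$ has $y=0$. So $\partial_\mu f_i(x)$ is symmetric in its $y$-component. Its shortest element therefore has zero $y$-component, and is the shortest element of the projection of this set onto the coordinates $(t,w)$. By (a) and the formula for the subdifferential of a maximum, the projection is the convex hull of some of the vectors

$$(\tau_l,0)\quad(l\le i),\qquad(0,-\sigma_id_i),\qquad(0,0).$$

There are three cases.

1. *$A_i$ is active at a point of the ball where $d_i^T(w'-w_{i-1})\ge s_i$.* The shortest element is zero and the stage ends. In this case $\xi\ge s_i-\mu$.

2. *$A_i$ is not active in the ball.* The shortest element is $(\tau_l,0)$ for some $l\le i$. A step, if made, decreases $t$ by $\mu$. By (b), the new value is at least $9\mu+4\tau_i$.

3. *$A_i$ is active in the ball, but only where $d_i^T(w'-w_{i-1})<s_i$.* The shortest element is either $(0,-\sigma_id_i)$ or
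$$\frac{\sigma_i\tau}{\sigma_i^2+\tau^2}\,(\sigma_i,-\tau d_i),$$
where $\tau\ge\tau_i$ is the least of the slopes $\tau_l$ that occur. A step, if made, increases $\xi$, and decreases $t$ by at most $\sigma_i/\tau_i$ times that increase. We have $\xi<s_i+\mu$ before the step and $\xi<s_i+2\mu$ after it.

*(d) Condition (5.4) persists.* Only the bound on $t$ remains to be checked. Go back to the result of the last step of case 2, or to the start of the phase if there was no such step. Let $\mu'\ge\mu$ be the radius at that moment, when $t\ge9\mu'+4\tau_i$.

All subsequent steps belong to case 3, and together they increase $\xi$ by at most $s_i+2\mu'$. We have $\sigma_is_i\le H_i(w_{i-1})\le\tau_i^2$ and $\sigma_i\le\tau_i$. So these steps decrease $t$ by at most $\tau_i+2\mu'$, which proves (5.4).

The coordinates $t$ and $\xi$ are monotone and bounded, and every step has length $\mu$. Hence every stage of the phase ends. In cases 2 and 3 the shortest element has norm at least $\sigma_i/\sqrt2>\epsilon_{j_i}$, so stage $j_i$ ends in case 1. The final value $\xi_i$ of $\xi$ is therefore admissible. It defines $w_i$ and completes the construction of phase $i$.

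*(e) The function.* Put $f=\max\{0,\sup_if_i\}$. At $(0,0,w^*)$ we have $F_i<0$ and $A_i\le-c_im_i+5\tau_i^2<0$. All pieces are convex with Lipschitz constant at most 2. Hence so is $f$, and $f(0,0,w^*)=0$.

Let $z=(y',t',w')$ lie in a ball of radius $\mu$ used in phase $i$. By (5.4), $t'\ge6\mu+3\tau_i$. For $l>i$, conditions (5.1)–(5.3) give

$$A_l(z)\le N_i(y')+\tau_i^2+\tau_i\mu,\qquad F_l(z)\le N_i(y')+\tau_it'/100.$$

Both bounds, and also the number 0, are at most $F_i(z)-\tau_i^2$. Since the pieces have a common Lipschitz constant, $f=f_i$ on a neighborhood of the ball. The run we constructed is therefore the run of Goldstein's method on $f$. □

The next proof uses the classical packing of spherical caps (see [8]) on a sequence of shrinking spheres. Nested convex sets with nonsummable successive distances were used for other counterexamples in [2], [3].

**Theorem 5.1.** *Assume (3.1). Let $n\ge7$, and let $\sum\rho_j^p=\infty$ for some $p>2+\frac8{n-6}$. Then each of the following occurs for Goldstein's method, for a suitable starting point and a suitable Lipschitz convex function on $R^n$ with a minimizer:*

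(i) $\|x_k\|\to\infty$;

(ii) *the function has compact level sets and $\{x_k\}$ does not converge.*

*Proof.* Take $q=n-3$ and $q'=2$. Fix $p'$ with

$$\frac{2(q+1)}{q-3}=2+\frac8{n-6}<p'<p.$$

For every $J$ there are arbitrarily small $r>0$ such that at least $r^{-p'}$ stages $j>J$ have $\rho_j\ge r$. Otherwise $\#\{j\mid\rho_j\ge r\}\le J+r^{-p'}$ for all small $r$, which would give $\sum\rho_j^p<\infty$.

We choose the data of Lemma 5.1 in consecutive finite blocks $b=1,2,\dots$. Put $\omega_b=1$ for (i) and $\omega_b=(-1)^{b+1}$ for (ii). For block $b$, let $J$ be the last stage already chosen, or $J=1$ if $b=1$. Take $r$ as above, small enough for the finitely many requirements below, and put

$$c=r^{2p'/(q+1)},\qquad\gamma=(1-\theta)c/7,\qquad\ell=\gamma r/16.$$

We require $\ell$ to be smaller than its values in the earlier blocks. The letter $\kappa$ denotes positive constants independent of $r$.

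*The vectors.* Let $V$ be a maximal set of unit vectors in $R^q$ with $|v^Tv'|\le1-2c$ for $v\ne v'$. The corresponding caps cover the sphere, so $|V|\ge\kappa c^{-(q-1)/2}$. Consider the vectors

$$\Big(\tfrac12+2^{-b-1}+hc\Big)v,\qquad v\in V,\quad h=1,\dots,\lfloor2^{-b-1}/c\rfloor.$$

There are at least $\kappa c^{-(q+1)/2}=\kappa r^{-p'}$ of them. The $u_i$ of the block are distinct vectors from this list, taken in order of nonincreasing norm.

Let $u_i=\|u_i\|v$. A later vector $u_l$, in this block or another, either has norm at most $\|u_i\|-c$, or has the same norm and a different direction in $V$. In both cases $|u_l^Tv|\le\|u_i\|-c$. Thus $c_i\ge c$.

*The stages.* Among the stages $j>J$ with $\rho_j\ge r$, keep every $h_0$-th one, where $h_0$ is the least integer with $\theta^{h_0}\le r^{p'+3}$. We take the $j_i$ from these, so that

$$m_i\le r^{p'+3}m_{i-1}\le r^{p'+3}\mu_1\tag{5.5}$$

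throughout the block. There are enough stages and vectors to give the block an even number $N\ge\kappa r^{-p'}/\log(1/r)$ of indices. Since $p'(q-3)/(q+1)>2$, we have $N\ell^2\ge b$ for small $r$.

*The remaining data.* Within the block put

$$\tau_i=\sqrt{\gamma m_i},\qquad\sigma_i=2m_i/r,\qquad s_id_i=(\pm\ell,\ \omega_b/N),$$

where the signs alternate, beginning with plus. Since $\gamma\ge\kappa r^{p'}$, (5.5) gives, for small $r$,

$$100m_i\le\tau_i,\qquad\sigma_i\le\tau_i,\qquad m_i\le\ell,\qquad10^4m_i\le\tau_{i-1}^2\quad(i>1).$$

For the first index of a block, the last inequality uses that $\tau_{i-1}$ was fixed before $r$. Together with $c_i\ge c$ and $\rho_{j_i}\ge r$, this proves (5.1) and (5.2).

*Verification of (5.3).* Put $W_i=\sum_{l\le i}s_ld_l$, and take any admissible polygon. Since $|\xi_l-s_l|\le2m_{l-1}$, the errors $w_l-W_l$ converge. Let $w^*$ be their limit. After the index $i\ge1$ they change by at most $3m_i$.

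Let $i$ be in block $b$. Then $\ell\le s_i\le2\ell$. The second coordinate of $d_i$ has sign $\omega_b$ and absolute value at most $1/(N\ell)\le\ell/b$.

For $W\in\{0,W_i,W_{i+1},\dots\}$, the first coordinates of $W_i$ and $W$ lie in $[0,\ell]$. The second coordinate of $\omega_b(W_i-W)$ is at most $b$, in both (i) and (ii). Therefore $d_i^T(W_i-W)\le2\ell$. Including the errors and using $\xi_i\ge0$, we get

$$d_i^T(w_{i-1}-w)\le2\ell+3m_i\quad\text{for }w\in\{w^*\}\cup\{w_l\mid l\ge i-1\}.$$

For these points $H_i(w)\le8\ell\sigma_i=\tau_i^2$.

For $l<i-1$ we have $\|w_{i-1}-w_l\|\le b+1+5\mu_1$. By (5.5), for small $r$,

$$H_i(w_l)\le2r^{p'+2}m_{i-1}(b+4+5\mu_1)\le\tau_{i-1}^2.$$

So Lemma 5.1 applies. At the end of block $b$,

$$w=(0,\ \omega_1+\dots+\omega_b)+w^*+o(1)\qquad(b\to\infty).$$

In case (i) the second coordinate of $w$ is nondecreasing, so it tends to infinity.

In case (ii) the iterates are bounded and do not converge. Take a closed ball whose interior contains $(0,0,w^*)$ and all balls $B(x_k,\mu_1)$, and add to $f$ the distance to this ball. The run does not change, and the level sets become compact. □

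**Theorem 5.2.** *Assume (3.1).*

(i) *If $\sup\rho_j=\infty$, then the conclusion (i) of Theorem 5.1 holds in $R^3$.*

(ii) *If $\sum\rho_j^2=\infty$, then for every $T$ there are a dimension $n$, a convex function on $R^n$ with Lipschitz constant 2, and a point $x_1$ with $\operatorname{dist}(x_1,X^*)\le9\mu_1+1$, such that Goldstein's method has $\sup_k\|x_k-x_1\|>T$.*

*Proof.* (i) Take $q=q'=1$, $\ u_i=2^{-i}$, $\ d_i=s_i=1$ and $w^*=0$. Then $c_i=2^{-i-1}$. Put

$$\gamma_i=(1-\theta)c_i/7,\qquad\tau_i^2=\gamma_im_i,\qquad\sigma_i=\frac{\tau_i^2}{i+6\mu_1}.$$

Choose the $j_i$ successively, so late that (5.1) holds, and with $\rho_{j_i}\ge2(i+6\mu_1)/\gamma_i$. Then (5.2) holds. An admissible polygon satisfies $0\le w_l\le l+5\mu_1$, which gives (5.3). Since $\xi_i\ge1-m_i$, we have $w_i\to\infty$, and Lemma 5.1 gives the claim.

(ii) Put $\gamma=(1-\theta)/7$. Discard the finitely many stages with $10^4\mu_j>\gamma$. Discard also those with $\gamma\rho_j^2<4\mu_j$, over which $\sum\rho_j^2$ is finite. Fix an integer $h$ with $10^4\theta^h\le\gamma$. In some residue class modulo $h$, the sum of $\rho_j^2$ over the remaining stages is infinite. Let $j_1<\dots<j_N$ be the first $N$ of these stages.

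Take $q=q'=N$, and let both $u_i$ and $d_i$ be the $i$-th coordinate vector, so that $c_i=1$. Put

$$\tau_i^2=\gamma m_i,\qquad\sigma_i=2\epsilon_{j_i},\qquad s_i=\gamma\rho_{j_i}/2-m_i,\qquad w^*=0.$$

Conditions (5.1) and (5.2) hold by the choice of the stages. Moreover,

$$s_i+m_i=\tau_i^2/\sigma_i\ge\tau_i\ge100m_i,$$

so $s_i-m_i\ge\gamma\rho_{j_i}/3$. Condition (5.3) holds because $d_i^T(w_{i-1}-w_l)\le0$ for all $l\ge0$.

Lemma 5.1 gives a function with minimizer $0$, a starting point of norm at most $9\mu_1+1$, and an iterate with

$$\|x_k-x_1\|^2\ge\|w_N\|^2\ge\frac{\gamma^2}9\sum_{i\le N}\rho_{j_i}^2.$$

This exceeds $T^2$ for large $N$. □

We can now state the main result.

**Theorem 5.3.** *Assume (3.1), and consider the problems (1.1) in all finite dimensions, with all starting points. The following statements are equivalent:*

(a) *every complete run of the Algorithm converges to a minimizer;*

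(b) *every run of Goldstein's method is bounded;*

(c) *every run of Goldstein's method on a function with compact level sets converges;*

(d) $\sum_j(\mu_j/\epsilon_j)^p<\infty$ *for every $p>2$.*

*Moreover, $\sup_k\|x_k-x_1\|$ has a bound depending only on the parameters of the Algorithm and on upper bounds for $L$ and $\operatorname{dist}(x_1,X^*)$ if and only if $\sum_j(\mu_j/\epsilon_j)^2<\infty$.*

*Proof.* Theorem 4.2 shows that (d) implies (a). By Remark 2, (a) implies (b) and (c). If (d) fails for some $p>2$, choose $n\ge7$ with $2+8/(n-6)<p$. Then Theorem 5.1 shows that (b) and (c) both fail. The last assertion follows from Theorems 4.1 and 5.2(ii). □

## 6. CONCLUSION

For geometrically decreasing radii, the ratios $\mu_j/\epsilon_j$ decide whether the iterates of the model algorithm converge on all Lipschitz convex problems with a solution. Two families with $\epsilon_j=2^{-j}$ illustrate the criterion.

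- For $\mu_j=\epsilon_j^a$ with $a>0$, all complete runs converge in all dimensions exactly when $a>1$. Goldstein's method can tend to infinity in $R^7$ if $a=1$, and in $R^3$ if $a<1$.
- For $\mu_j=\epsilon_j\,j^{-a}$ with $a\ge0$, they converge in all dimensions exactly when $a\ge1/2$. At $a=1/2$ there is no bound independent of the dimension.

We have not determined the critical exponent in a fixed dimension. For $n\ge7$ it lies between $2+\frac2{n(n+2)}$ and $2+\frac8{n-6}$.
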